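# Online Learning with Gradient-Roughness Interval Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-variation bounds charge an online learner for every change in its loss functions. We ask which changes must really be paid for. The *gradient roughness* $R_I$ of a time interval $I$ is the sum of the squared distances from each gradient to the segment joining its predecessor and its successor. It never exceeds the gradient variation, and it vanishes under monotone drift and under arbitrary jumps that are kept for one more round. For smooth convex losses, we give an algorithm with one gradient query per round whose regret on every interval is $\widetilde O(\sqrt{1+R_I+J_I})$. Here $J_I$ sums the squares of only the $\widetilde O(\nu)$ largest changes in $I$, and $\nu$ is the barrier parameter of the domain. On a Euclidean ball of any dimension the bound is $\widetilde O(\sqrt{1+R_I})$. It can be polylogarithmic while the gradient variation and the error of every gradient predictor grow linearly. We prove that both terms are necessary and extend the guarantee to interval dynamic regret. In the stochastically extended adversarial model, the total cost of persistent distribution shifts does not grow with their number.

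## I. Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ in each round $t\in[T]$, pays $f_t(x_t)$, and observes $\nabla f_t(x_t)$. In a changing environment, one wants small *interval regret* [2], [3],
$$\text{I-Reg}_I(u)=\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big),$$
for all $I=[r,s]\subseteq[T]$ and $u\in\mathcal X$ at once. Xie, Wang, Zhao and Zhou [1] bounded it by $\widetilde O(\sqrt{1+V_I})$ for smooth losses, where
$$V_I=\sum_{t=r+1}^s\delta_t^2,\qquad \delta_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|,$$
is the gradient variation [4].

As a function of $V_I$, this rate is optimal up to logarithms, because independent noise forces it. The environments that motivate interval regret look different: they switch to a new regime and stay there, or drift from one regime to the next. The quantity $V_I$ prices switches, drift and noise alike. This raises a question:

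> *Which part of the gradient variation does an interval have to pay for?*

Our answer compares each loss with both of its neighbours. Writing $\operatorname{seg}(a,b)$ for the segment between $a$ and $b$, define the **gradient roughness**
$$R_I=\sum_{t=r+1}^{s-1}\rho_t^2,\qquad \rho_t=\sup_{x\in\mathcal X}\operatorname{dist}\Big(\nabla f_t(x),\ \operatorname{seg}\big(\nabla f_{t-1}(x),\nabla f_{t+1}(x)\big)\Big).$$
Since $\rho_t\le\min\{\delta_t,\delta_{t+1}\}$, we have $R_I\le V_I$. The roughness is zero if every loss is kept for at least two rounds. It is also zero along a transition $f_t=(1-\alpha_t)f+\alpha_tf'$ with monotone $\alpha_t$, at any speed.

Let $J_{I,k}$ be the sum of the $k$ largest terms of $V_I$, or of all terms if there are fewer. We prove
$$\text{I-Reg}_I(u)\le\widetilde O\Big(\sqrt{1+R_I+J_{I,k}}\Big),\qquad k=O(\nu\log^2T),$$
when $\mathcal X$ has a $\nu$-self-concordant barrier. One can always take $\nu\le d$, and $\nu=1$ for a ball.

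Better prediction cannot explain this bound. Let $f_t(x)=\omega_tx$ on $[-1,1]$, where fair random signs $\omega_t$ are each kept for two rounds. Every predictor of the gradient has expected cumulative squared error of order $|I|$ or more, yet $R_I=0$. Our learner is surprised by each jump and recovers the loss in the following round.

**Table I.** Guarantees up to logarithmic factors. $P_I$ is the path length of the comparators. The diameter, Lipschitz constant and smoothness constant are treated as constants.

| Measure | Work | Regret guarantee |
|---|---|---|
| Interval regret | [3], [6] | $\sqrt{\lvert I\rvert}$ |
| | [1] | $\sqrt{1+V_I}$ |
| | **Theorem 1** | $\sqrt{1+R_I+J_{I,k}}\ \lesssim\ \sqrt{1+\min\{V_I,\ R_I+\nu\}}$ |
| Interval dynamic regret | [7] | $\sqrt{\lvert I\rvert(1+P_I)}$ |
| | [1] | $\sqrt{(1+P_I+V_I)(1+P_I)}$ |
| | **Theorem 4** | as in [1], with $\min\{V_I,\ R_I+d(1+P_I)\}$ for $V_I$ |

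The paper makes three contributions.

- **A roughness bound on every interval.** We use extrapolated hints and let the negative terms of one round cancel the positive terms of another. This requires a local geometry that changes slowly, which we arrange in both layers of an online ensemble.
- **Lower bounds.** Neither $R_I$ nor $J_{I,k}$ can be dropped. On a cube, $d$ persistent jumps cost as much as noise.
- **Changing comparators and stochastic losses.** Roughness also controls interval dynamic regret. With stochastic losses on a ball, any number of persistent shifts leaves the i.i.d. rate intact up to logarithms.

Sections II and III give the background. Section IV presents the algorithm, Section V the lower bounds, and Section VI the implications. Proofs are in the appendices.

## II. Related Work

### A. Non-Stationary Online Learning

Interval regret was introduced in [2] and strengthened in [3], [6]. Small-loss bounds appear in [8], and bounds against changing comparators in [7]. For gradient variation, dynamic regret is treated in [9], [10] and interval regret in [1]. All of these variation bounds involve the whole of $V_I$.

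From this literature we borrow dyadic restarts [3] and correction terms paid for by the stability of base learners [9]. We also use negative Bregman divergences to pass from observed gradients to gradients at the comparator, as in [11], [1].

### B. Optimism and Repeated Losses

Optimistic methods bound regret through $\sum_t\|g_t-m_t\|^2$, where $m_t$ is a hint for the gradient $g_t$. Barrier regularizers and autoregressive hints both appear in [12]. Cutkosky [13] retains the negative term $-\|m_t\|^2$ for static regret without constraints. On the ball, Bhaskara et al. [14] obtain a bound in terms of $\sum_t(\|g_t-m_t\|^2-\|m_t\|^2)_+$. The positive part rules out the cancellation between rounds that we need.

The closest phenomenon we know is *alternating regret* [15], [16], whose minimax rates are the subject of [17], [18]. Those results give fast static regret on sequences $f_1,f_1,f_2,f_2,\dots$. They assume exact repetition at known times and access to the whole loss function. We allow unknown change times, drift and noise, use one gradient per round, and cover all intervals. Their learner must use one decision for two different losses, so our results do not imply theirs.

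### C. Jump-Robust Measures of Variation

For a scalar sequence, $\rho_t$ is the absolute residual from the running median of three, which Tukey [19] calls the "rough". Bipower variation [20] and nearest-neighbour truncation [21] likewise use adjacent increments to separate noise from jumps. We know of no earlier regret bound in terms of such a quantity.

## III. Preliminaries

### A. Assumptions

**Assumption 1 (domain).** $\mathcal X$ is compact and convex, with nonempty interior and diameter at most $D$. The learner is given a $\nu$-self-concordant barrier $B$ for $\mathcal X$ [22].

A barrier with $\nu\le d$ always exists [23]. For the unit ball, $-\ln(1-\|x\|^2)$ has $\nu=1$.

**Assumption 2 (bounded gradients).** $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

**Assumption 3 (smoothness).** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

The learner knows $D$, $G$ and $T\ge2$, but not $L$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides powers of $\log T$.

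### B. Notation

In the algorithm and its analysis we translate $\mathcal X$ so that $\min B=B(0)=0$, and rescale so that $D=G=1$. Regret is then measured in units of $GD$, and $L$ stands for $LD/G$.

For a vector sequence $g$, define $\delta_t(g)$, $\rho_t(g)$, $V_I(g)$, $R_I(g)$ and $J_{I,k}(g)$ as above, with $g_t$ in place of $\nabla f_t(x)$. A bar, as in $\bar R_I$, refers to the observed gradients $g_t=\nabla f_t(x_t)$, with $g_t=0$ for $t\le0$. A superscript, as in $R_I^u$, refers to the sequence $\nabla f_t(u)$.

We write $\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ and $n=\lceil\log_2T\rceil$. We fix the following constants, which are not optimized:
$$\varepsilon=1/2000,\qquad \bar\eta=10^{-6},\qquad C_0=51200,\qquad c_0=\varepsilon/3000 .$$

## IV. Our Approach: Gradient-Roughness Interval Regret Bound

### A. Basic Components

**Base algorithm.** A base learner has a step size $\eta$. If it was last restarted at round $r\le t$, it proposes
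$$\operatorname*{arg\,min}_x\ \eta\Big\langle m_t+\sum_{j=r}^{t-1}g_j,\ x\Big\rangle+\frac12\|x\|^2+\frac1\nu B(x),\qquad m_t=2g_{t-1}-g_{t-2}.\tag{1}$$

**Meta algorithm.** Suppose learners $i\in[N]$ have step sizes $\eta_i\le\bar\eta$ and propose $x_{t,i}\in\mathcal X$, with $x_{t,i}=x_{1,i}$ for $t\le0$. Put $\ell_{t,i}=\langle g_t,x_{t,i}\rangle$ and $h_t=2\ell_{t-1}-\ell_{t-2}$. Starting from $w_{1,i}=1$, define for $v,v'\in\mathbb R^N$
$$q_{t,i}=\frac{\eta_iw_{t,i}}{\sum_j\eta_jw_{t,j}},\qquad v_i^\circ=v_i-\langle q_t,v\rangle,\qquad \langle v,v'\rangle_t=\sum_iq_{t,i}\eta_i\,v_i^\circ v_i'^\circ .$$
The aggregation weights are
$$p_{t,i}=q_{t,i}\Big(1-8\eta_ih_{t,i}^\circ+8\sum_jq_{t,j}\eta_jh_{t,j}^\circ\Big).\tag{2}$$
They sum to one, and they are positive because $|h_{t,i}^\circ|\le6$. After $g_t$ is observed, the update is
$$
\begin{aligned}
c_{t,i}&=C_0\Big(\eta_i\bar\rho_{t-1}^2+\bar\eta\|x_{t,i}-x_{t-1,i}\|^2+\bar\eta\|x_{t-1,i}-x_{t-2,i}\|^2\Big),\\
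y_{t,i}&=-\ell_{t,i}^\circ-4\|\ell_t\|_t^2+\tfrac12\langle q_t,c_t\rangle-c_{t,i},\\
w_{t+1,i}&=w_{t,i}\,e^{\eta_iy_{t,i}}+4\eta_i .
\end{aligned}\tag{3}
$$
Weighting by $\eta_iw_{t,i}$ follows [24], and the additive term is a form of fixed share [25]. The hint enters (2) explicitly, so no fixed point has to be computed.

**Schedule.** There is one base learner for each step size $\bar\eta2^{-j}$, $0\le j\le n+5$, and each period $2^l$, $0\le l\le n$. It restarts at the rounds $t\equiv1\pmod{2^l}$.

### B. Overall Algorithm

> **Algorithm 1 (RAIR: Roughness-Adaptive Interval Regret minimization).** In round $t$:
> 1. Compute the proposals $x_{t,i}$ by (1) and the weights $p_t$ by (2).
> 2. Play $x_t=\sum_ip_{t,i}x_{t,i}$ and observe $g_t=\nabla f_t(x_t)$.
> 3. Update the weights by (3).

**Theorem 1.** *Under Assumptions 1–3, for every interval $I\subseteq[T]$ and every $u\in\mathcal X$, RAIR satisfies*
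$$\text{I-Reg}_I(u)\le O\Big(D\sqrt{\Lambda\,(R_I^u+J_{I,k}^u)}+(GD+LD^2)\Lambda\Big),$$
*where $\Lambda=n\lceil\log_2(2|I|)\rceil$ and $k=\lceil\nu\Lambda\rceil$. Moreover, $R_I^u\le R_I$ and $J_{I,k}^u\le J_{I,k}\le\min\{V_I,4kG^2\}$.*

On a ball, the regret is therefore $\widetilde O(D\sqrt{R_I}+GD+LD^2)$ in every dimension. There (1) reduces to a scalar cubic equation, so a round takes $O(d\log^2T)$ operations.

**Remark 1.** Theorem 1 recovers the three bounds of [1] up to logarithms. The variation and worst-case bounds follow from $R_I^u+J_{I,k}^u\le2V_I^u$. If $f_t\ge0$ on $\mathbb R^d$, then $V_I^u\le8L\sum_{t\in I}f_t(u)$, which gives the small-loss bound. The logarithmic factors in [1] can be smaller than ours, and one algorithm there does not need $G$.

The meta algorithm has a guarantee of its own, valid for arbitrary proposals. Let $M_I(i)=\sum_{t=r+1}^s\|x_{t,i}-x_{t-1,i}\|^2$.

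**Theorem 2.** *With $D=G=1$, the rules (2)–(3) ensure, for all $I$ and $i$,*
$$\sum_{t\in I}\langle g_t,x_t-x_{t,i}\rangle\le\frac{\ln(N(T+1))}{\eta_i}+C_0\eta_i\bar R_I+M_I(i)+1 .$$

### C. Key Analysis of RAIR

Without constraints, optimistic gradient descent pays $\frac\eta2(\|g_t-m_t\|^2-\|m_t\|^2)$ in round $t$. With our hint, these terms sum to
$$-\eta\sum_t\langle g_t-g_{t-1},\,g_{t-1}-g_{t-2}\rangle-\frac\eta2\sum_t\|g_t\|^2,$$
up to boundary terms. Squares of increments have been replaced by products of consecutive increments, and such a product is nonnegative when the roughness is zero.

With constraints, each round is measured in its own local norm. Under Euclidean projection that norm can collapse in one step, and the gain after a jump is then lost. The next lemma shows that the cancellation survives if the norm changes slowly.

For a positive semidefinite form $\langle\cdot,\cdot\rangle_t$, let
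$$\phi_t(a,b)=\langle a,a-b\rangle_t-\tfrac1{50}\|a\|_t^2-\tfrac1{100}\|b\|_t^2 .$$

**Lemma 1.** *Suppose that*
$$\big|\|v\|_{t+1}^2-\|v\|_t^2\big|\le\varepsilon\|v\|_t^2\quad\text{for all }v.\tag{4}$$
*For any vectors $a,b,c$ and any $\alpha\in[0,1]$, put $m=2b-c$ and $z=b-\alpha a-(1-\alpha)c$. Then*
$$\frac{1+\varepsilon}2\|a-m\|_t^2-\frac{1-\varepsilon}2\|m\|_t^2\le\phi_{t+1}(a,b)-\phi_t(b,c)+400\|z\|_t^2 .$$
*For any such form, $|\phi_t(a,b)|\le2(\|a\|_t^2+\|b\|_t^2)$.*

In the base layer, the barrier gives (4) whenever the recent gradients are small in the local norm. When they are large, either the hint earns enough to pay for the round or a large jump has just occurred. The second case produces $J_{I,k}$.

In the meta layer, (4) always holds. The losses $\ell_t$ are rougher than the gradients because the proposals move, and $c_{t,i}$ charges each learner for its own movement.

## V. Lower Bounds

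**Theorem 3.** *Let $\mathcal X=[-\frac D{2\sqrt d},\frac D{2\sqrt d}]^d$, let $K\ge1$ be an integer, and let $T\ge2dK$, $0<\Delta\le G$ and $I=[T]$. For every algorithm, possibly randomized, each statement below holds for some linear losses with gradients of norm $\Delta$ and some comparator sequence with at most $K-1$ switches.*

1. *$R_I=0$, $V_I\le4\Delta^2dK$, and the expected regret is at least $\frac12\Delta DK\sqrt d$.*
2. *$R_I\le4\Delta^2T$, $J_{I,k}\le4\Delta^2k$ for all $k$, and the expected regret is at least $\frac14\Delta D\sqrt{KT}$.*

Take $K=1$. The first statement forces regret $\frac D4\sqrt{J_{I,k}}$ at zero roughness. The second forces $\frac D8\sqrt{R_I}$, and for large $T$ the jump term is negligible beside this regret. Thus both terms of Theorem 1 are needed. The cube has a barrier with $\nu=d$, so the number of charged jumps is also optimal up to logarithms, in the worst case over domains.

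The segment in the definition of $\rho_t$ cannot be replaced by a line. In one dimension, i.i.d. gradients uniform on $[-1,1]$ almost surely lie on the line through their neighbours, yet they force regret $\Omega(\sqrt T)$.

## VI. Implications and Applications

### A. Extension to Interval Dynamic Regret

Let $u_r,\dots,u_s\in\mathcal X$ have path length $P_I=\sum_{t=r+1}^s\|u_t-u_{t-1}\|$. A barrier has unbounded gradients, so the usual path-length argument does not apply to (1).

We instead smooth a *work function*, an idea from convex body chasing [26]. The smoothing is Gaussian and makes the Hessian stable, as in privacy-based regret analyses [27]. With $W_1\equiv0$, define
$$
\begin{aligned}
W_{t+1}(u)&=\min_{v\in\mathcal X}\big\{W_t(v)+\langle g_t,v\rangle+\lambda\|u-v\|\big\},\\
\Psi_t(\xi)&=\max_{u\in\mathcal X}\big\{\langle\xi,u\rangle-W_t(u)-\tfrac1{2\eta}\|u\|^2\big\},\\
\Phi_t(\theta)&=\mathbb E\,\Psi_t(\theta+\xi),\qquad \xi\sim\mathcal N(0,\sigma_0^2\,\mathrm{Id}).
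\end{aligned}\tag{5}
$$
Here $\sigma_0=C_1\sqrt n$ and $\lambda=1/\eta+C_1\sigma_0\sqrt{d+n}$, for a sufficiently large absolute constant $C_1$. The learner proposes $\nabla\Phi_t(-m_t)\in\mathcal X$.

For each step size in the schedule, add this learner to the pool, together with one copy of optimistic gradient descent (Lemma 7). Neither is restarted. The ensemble still uses one gradient per round, but we make no claim about the time needed to evaluate (5).

**Theorem 4.** *Under Assumptions 1–3, the enlarged ensemble satisfies Theorem 1. In addition, for every interval $I$ and every comparator sequence, with $\widehat P=D+P_I$,*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\widetilde O\Big(\min\Big\{\sqrt{D\widehat PV_I},\ \sqrt{D\widehat PR_I}+G\sqrt d\,\widehat P\Big\}+(G+LD)\widehat P\Big).$$

In Theorem 3 we have $\widehat P\le KD$. Hence both $\sqrt{D\widehat PR_I}$ and $G\sqrt d\,\widehat P$ are necessary.

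### B. Application to the Stochastically Extended Adversarial Model

In this model [5], $f_t$ is drawn from a distribution $\mathfrak D_t$, which we take to be fixed in advance. Let $\tilde f_t=\mathbb Ef_t$ and
$$\sigma_I^2=\sum_{t\in I}\sup_{x\in\mathcal X}\mathbb E\|\nabla f_t(x)-\nabla\tilde f_t(x)\|^2 .$$
The bound of [1] is $\widetilde O(\sqrt{\sigma_I^2+\Sigma_I^2})$, where $\Sigma_I^2$ is the gradient variation of the means $\tilde f_t$. Let $\tilde R_I$ and $\tilde J_{I,k}$ be our two quantities for these means.

**Corollary 1.** *If Assumptions 1–3 hold almost surely, then for every fixed $I$ and $u$, RAIR satisfies*
$$\mathbb E\,\text{I-Reg}_I(u)\le\widetilde O\Big(D\sqrt{\sigma_I^2+\tilde R_I+\tilde J_{I,k}}+GD+LD^2\Big).$$
*If each $\mathfrak D_t$ with $r<t<s$ is a mixture of $\mathfrak D_{t-1}$ and $\mathfrak D_{t+1}$, this is $\widetilde O(D\sigma_I+GD\sqrt\nu+LD^2)$.*

The mixture condition covers abrupt shifts between regimes lasting at least two rounds, as well as gradual replacement of one regime by the next. It allows $\Sigma_I^2$ to be of order $G^2|I|$.

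## VII. Conclusions

An interval must pay for its roughness and for its few largest jumps. The rest of its gradient variation can be avoided. We leave two questions open: whether $d$ can be replaced by $\nu$ in Theorem 4, and whether the segment can be replaced by the convex hull of a wider window of neighbours.

## Appendix A. Proofs for Section IV

### A. Proof of Lemma 1

Let $S=\|a\|_t^2+\|b\|_t^2+\|c\|_t^2$. Expanding both sides verifies the identity
$$\tfrac12\|a-m\|_t^2-\tfrac12\|m\|_t^2=\phi_t(a,b)-\phi_t(b,c)-\langle a-b,b-c\rangle_t-\tfrac1{100}S-\tfrac{47}{100}\|a\|_t^2 .$$

The definition of $z$ gives $(1-\alpha)(b-c)=\alpha(a-b)+z$. Take the inner product with $a-b$ if $\alpha\le\frac12$, and with $b-c$ otherwise. In both cases
$$-\langle a-b,b-c\rangle_t\le2\|z\|_t\sqrt{2S}\le\tfrac1{200}S+400\|z\|_t^2 .$$

Since $\|a-m\|_t^2\le6S$ and $\|m\|_t^2\le5S$, inserting the factors $1\pm\varepsilon$ costs at most $5.5\,\varepsilon S$. Next, write
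$$\phi_t(a,b)=\tfrac12\|a-b\|_t^2+0.48\|a\|_t^2-0.51\|b\|_t^2 .$$
This gives the bound on $|\phi_t|$. With (4), it also gives $\phi_t(a,b)\le\phi_{t+1}(a,b)+2\varepsilon S$. The lemma follows because $7.5\,\varepsilon\le1/200$. ∎

### B. Guarantee of the Base Algorithm

Define the contribution of the large jumps by
$$H_I(\eta)=\sum_{t=r+1}^s\bar\delta_t^2\,\mathbf 1\big\{\bar\delta_t>c_0/(\eta\sqrt\nu)\big\}.$$

**Lemma 2.** *Suppose learner $i$ runs (1) with $\eta\le\bar\eta$, and its only restart in $I=[r,s]$ is at $r$. Then for all $u\in\mathcal X$,*
$$\sum_{t\in I}\langle g_t,x_{t,i}-u\rangle\le O\big(n/\eta+\eta\bar R_I+\eta H_I(\eta)\big)-M_I(i).$$

*Proof.* Let $\mu=1/(\eta\nu)$, $\psi=\frac1{2\eta}\|\cdot\|^2+\mu B$ and $\Phi=\psi^*$. For $r\le t\le s+1$, put $\theta_t=-\sum_{j=r}^{t-1}g_j$. Then $x_{t,i}=\nabla\Phi(\theta_t-m_t)$ on $I$. Define
$$\mathcal D_t^+=\mathcal D_\Phi(\theta_t-g_t,\theta_t-m_t),\qquad \mathcal D_t^-=\mathcal D_\Phi(\theta_t,\theta_t-m_t),$$
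$$E_t=(1+\tfrac\varepsilon3)\mathcal D_t^+-(1-\tfrac\varepsilon3)\mathcal D_t^- .$$

*Step 1: reduction to $\sum_tE_t$.* By the definition of the divergences,
$$\langle g_t,x_{t,i}\rangle=\Phi(\theta_t)-\Phi(\theta_{t+1})+E_t-\tfrac\varepsilon3(\mathcal D_t^++\mathcal D_t^-).\tag{6}$$
We have $\Phi(0)=0$. For $u'=(1-1/T)u$, Fenchel's inequality and Lemma 5 give
$$-\Phi(\theta_{s+1})\le\psi(u')+\sum_{t\in I}\langle g_t,u'\rangle\le\frac{1+\ln T}\eta+1+\sum_{t\in I}\langle g_t,u\rangle .$$

The function $\Phi$ is $\eta$-smooth. Comparing both $x_{t,i}$ and $x_{t+1,i}$ with $\nabla\Phi(\theta_{t+1})$ through Lemma 4 gives
$$\|x_{t+1,i}-x_{t,i}\|^2\le4\eta(\mathcal D_t^++\mathcal D_{t+1}^-).$$
As $\varepsilon/(12\eta)\ge1$, the last terms of (6) sum to at most $-M_I(i)$. It remains to bound $\sum_tE_t$.

*Step 2: calm rounds.* Let $\|v\|_t^2=v^\top\nabla^2\Phi(\theta_t)v\le\eta\|v\|^2$ and $\tau=\varepsilon\sqrt\mu/30$. By Lemma 5,
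$$\|v\|_t\le3\tau\ \Longrightarrow\ (1-\tfrac\varepsilon3)\nabla^2\Phi(\theta_t)\preceq\nabla^2\Phi(\theta_t+v)\preceq(1+\tfrac\varepsilon3)\nabla^2\Phi(\theta_t).\tag{7}$$

Call $t\in I$ *calm* if $\|g_t\|_t^2+\|g_{t-1}\|_t^2+\|g_{t-2}\|_t^2\le\tau^2$. For $r\le t\le s+1$, set $\chi_t=\phi_t(g_{t-1},g_{t-2})$ if $t-1$ or $t$ is a calm round of $I$, and $\chi_t=0$ otherwise. Then $|\chi_t|\le4\eta$.

In a calm round, (7) applies to every $v$ in the convex hull of $0$, $-g_t$ and $-m_t$. Hence (4) holds, and Taylor's formula gives
$$E_t\le\tfrac{1+\varepsilon}2\|g_t-m_t\|_t^2-\tfrac{1-\varepsilon}2\|m_t\|_t^2 .$$
Apply Lemma 1 to $(g_t,g_{t-1},g_{t-2})$, with the $\alpha$ that attains $\bar\rho_{t-1}$. This yields
$$E_t+\chi_t-\chi_{t+1}\le400\eta\bar\rho_{t-1}^2 .\tag{8}$$

*Step 3: the other rounds.* Suppose $t$ is not calm, and let $\zeta_t=\sqrt\eta\max\{\bar\delta_{t-1},\bar\delta_t\}$. We have three estimates.

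- By smoothness, $\mathcal D_t^+\le\frac\eta2\|g_t-m_t\|^2\le2\zeta_t^2$.
- If $\chi_t\ne0$, then $t-1$ is calm, so $\|g_{t-1}\|_t\le2\tau$. Thus $\chi_t\le2\tau\zeta_t$.
- If $\chi_{t+1}\ne0$, then $t+1$ is calm. Thus $-\chi_{t+1}\le\tau\zeta_t+\tau^2/50$.

Together they give
$$E_t+\chi_t-\chi_{t+1}\le3\zeta_t^2+3\tau\zeta_t+\tau^2/50-(1-\tfrac\varepsilon3)\mathcal D_t^- .\tag{9}$$
If $\zeta_t>\tau/100$, the right side is at most $503\zeta_t^2$. This case occurs exactly when $\max\{\bar\delta_{t-1},\bar\delta_t\}>c_0/(\eta\sqrt\nu)$.

Now suppose $\zeta_t\le\tau/100$. One of $g_t,g_{t-1},g_{t-2}$ has local norm above $\tau/\sqrt3$, and each is within $2\zeta_t$ of $m_t$ in that norm. Hence $\|m_t\|_t\ge\tau/2$. In the formula
$$\mathcal D_t^-=\int_0^1\beta\,m_t^\top\nabla^2\Phi(\theta_t-\beta m_t)\,m_t\,d\beta,$$
keep only $\beta\le\tau/(2\|m_t\|_t)$ and use (7). This gives $\mathcal D_t^-\ge(1-\frac\varepsilon3)\tau^2/8$, so the right side of (9) is negative.

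Finally, sum (8) and (9). Each large jump is charged at most twice, and the terms with indices $r-1$ and $r$ contribute $O(\eta)$. Therefore $\sum_{t\in I}E_t\le O\big(\eta(1+\bar R_I+H_I(\eta))\big)$. ∎

### C. Proof of Theorem 2

Write $\hat c_t=\langle q_t,c_t\rangle$. Since $|\ell_{t,i}|\le1$ and $\bar\rho_t\le2$, we have
$$0\le c_{t,i}\le6C_0\bar\eta\le1,\qquad \|\ell_j\|_t^2\le\bar\eta\ \text{ for all }j,\qquad |y_{t,i}|\le4 .$$

*Step 1: the weights.* We have $\sum_iq_{t,i}y_{t,i}=-4\|\ell_t\|_t^2-\hat c_t/2$. Also $\sum_iq_{t,i}(c_{t,i}-\hat c_t/2)^2\le\hat c_t$, so
$$\sum_iq_{t,i}\eta_iy_{t,i}^2\le3\|\ell_t\|_t^2+48\bar\eta\|\ell_t\|_t^4+3\bar\eta\hat c_t\le4\|\ell_t\|_t^2+\hat c_t/2 .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\sum_iw_{t,i}e^{\eta_iy_{t,i}}\le\sum_iw_{t,i}$. Hence $w_{t,i}\le Nt$.

By induction, $w_{t+1,i}\ge w_{t,i}(1-4\eta_i)+4\eta_i\ge1$. Since $\eta_iy_{t,i}\le\ln(w_{t+1,i}/w_{t,i})$,
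$$\sum_{t\in I}y_{t,i}\le\ln(N(T+1))/\eta_i .\tag{10}$$

*Step 2: condition (4).* Because $w_{t,i}\ge1$, we can write $w_{t+1,i}=w_{t,i}(1+\eta_i\gamma_i)$ with $|\gamma_i|\le9$. Then $q_{t+1,i}=q_{t,i}(1+\eta_i\gamma_i)/Z$ with $|Z-1|\le9\bar\eta$. In particular, $|\sqrt{q_{t+1,i}/q_{t,i}}-1|\le10\bar\eta$.

Let $v^\circ$ be centred with respect to $q_t$. By Cauchy–Schwarz,
$$|\langle q_{t+1},v^\circ\rangle|=Z^{-1}\Big|\sum_iq_{t,i}\eta_i\gamma_iv_i^\circ\Big|\le10\sqrt{\bar\eta}\,\|v\|_t .$$
Now $\|v\|_{t+1}^2=\sum_iq_{t+1,i}\eta_i(v_i^\circ-\langle q_{t+1},v^\circ\rangle)^2$. The triangle inequality gives $|\|v\|_{t+1}-\|v\|_t|\le20\bar\eta\|v\|_t$, which implies (4).

*Step 3: roughness of the losses.* Let $\alpha$ attain $\bar\rho_{t-1}$, and put $z=\ell_{t-1}-\alpha\ell_t-(1-\alpha)\ell_{t-2}$. Then
$$|z_i|\le\bar\rho_{t-1}+\max\{\|x_{t,i}-x_{t-1,i}\|,\ \|x_{t-1,i}-x_{t-2,i}\|\}.$$
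Consequently,
$$\|z\|_t^2\le2\sum_iq_{t,i}\eta_iz_i^2+2\Big(\sum_iq_{t,i}\eta_i\Big)\sum_jq_{t,j}z_j^2\le8\hat c_t/C_0 .$$

*Step 4: summation.* By (2), $\langle p_t,\ell_t\rangle=\langle q_t,\ell_t\rangle-8\langle h_t,\ell_t\rangle_t$. Hence
$$
\begin{aligned}
\langle g_t,x_t-x_{t,i}\rangle&=y_{t,i}+c_{t,i}-\hat c_t/2+4\|\ell_t-h_t\|_t^2-4\|h_t\|_t^2\\
&\le y_{t,i}+c_{t,i}+8\phi_{t+1}(\ell_t,\ell_{t-1})-8\phi_t(\ell_{t-1},\ell_{t-2}).
\end{aligned}
$$
The inequality uses Lemma 1 and $3200\|z\|_t^2\le\hat c_t/2$.

Over $I$, the potentials telescope to at most $64\bar\eta$, and
$$\sum_{t\in I}c_{t,i}\le C_0\eta_i\bar R_I+2C_0\bar\eta M_I(i)+11C_0\bar\eta .$$
Since $2C_0\bar\eta\le1$ and $(11C_0+64)\bar\eta\le1$, adding (10) proves the theorem. ∎

### D. Proof of Theorem 1

Partition $I$ into at most $2\lceil\log_2(2|I|)\rceil$ dyadic blocks of the schedule, and fix a step size $\eta$ in the grid. On each block, add Theorem 2 and Lemma 2 for the learner with that step size and period. The movement terms cancel. Summing over the blocks gives
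$$\sum_{t\in I}\langle g_t,x_t-u\rangle\le O\big(\Lambda/\eta+\eta\bar R_I+\eta H_I(\eta)\big).$$

Let $Q=\bar R_I+\bar J_{I,k}\le8T$. Choose the largest grid value with $\eta\sqrt Q\le c_0\sqrt\Lambda$. It exists because the grid reaches $\bar\eta/(32T)$ or below.

For this $\eta$, every term of $H_I(\eta)$ exceeds $Q/(\nu\Lambda)\ge\bar J_{I,k}/k$. There are therefore fewer than $k$ such terms, and $H_I(\eta)\le\bar J_{I,k}$. Also $1/\eta=O(1+\sqrt{Q/\Lambda})$. Hence
$$\sum_{t\in I}\langle g_t,x_t-u\rangle\le O(\sqrt{\Lambda Q}+\Lambda).$$

The true regret equals the left side minus $\Gamma=\sum_{t\in I}\mathcal D_{f_t}(u,x_t)$. Lemma 4 gives $\sum_{t\in I}\|g_t-\nabla f_t(u)\|^2\le2L\Gamma$, so by Lemma 6,
$$Q\le2(R_I^u+J_{I,k}^u)+52L\Gamma .$$
Finally, $C\sqrt{\Lambda L\Gamma}-\Gamma\le C^2\Lambda L/4$ for every $C$. Undoing the rescaling completes the proof. ∎

## Appendix B. Proof of Theorem 3

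We use independent fair signs. Averaging over them then gives a fixed sequence for each algorithm.

For the first statement, use $K$ phases of $2d$ rounds. Each phase draws a fresh $\omega\in\{\pm1\}^d$ and presents the gradient $\Delta\omega_je_j$ in its rounds $2j-1$ and $2j$. Its comparator is the vertex $-\frac D{2\sqrt d}\omega$. After the last phase, keep the last gradient and comparator.

Every gradient equals a neighbour, so $R_I=0$. There are at most $dK$ changes, each of norm at most $2\Delta$. The comparator minimizes every loss of its phase, so no round has negative regret. Each of the $dK$ rounds with a fresh sign has expected regret $\Delta D/(2\sqrt d)$.

For the second statement, let $g_t=\Delta\omega_t\mathbf 1/\sqrt d$. Then $\rho_t,\delta_t\le2\Delta$, and the learner's expected loss is zero. Split $[T]$ into $K$ blocks of length at least $T/(2K)$. On each block, take the better of the comparators $\pm\frac D{2\sqrt d}\mathbf 1$. Khintchine's inequality $\mathbb E|\sum_{t=1}^m\omega_t|\ge\sqrt{m/2}$ gives expected regret at least $K\cdot\frac{\Delta D}2\sqrt{T/(4K)}$. ∎

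## Appendix C. Proofs for Section VI

### A. Guarantee of the Work-Function Learner

**Lemma 3.** *If learner $i$ runs (5) with $\eta\le\bar\eta$, then on every interval $I$,*
$$\sum_{t\in I}\langle g_t,x_{t,i}-u_t\rangle\le O\big(\lambda(1+P_I)+\eta\bar R_I\big)-M_I(i).$$

*Proof.* Each $W_t$ is convex and $\lambda$-Lipschitz on $\mathcal X$. Thus $\Psi_t$ is convex and $\eta$-smooth, its gradient lies in $\mathcal X$, and $0\preceq\nabla^2\Psi_t\preceq\eta\,\mathrm{Id}$ almost everywhere.

*Step 1: an update is nearly a translation.* Let $\varphi(u)=\langle\xi,u\rangle-\|u\|^2/(2\eta)$, which is $(\|\xi\|+1/\eta)$-Lipschitz on $\mathcal X$. Then
$$\Psi_{t+1}(\xi)=\max_{v\in\mathcal X}\Big\{-W_t(v)-\langle g_t,v\rangle+\max_{u\in\mathcal X}\big(\varphi(u)-\lambda\|u-v\|\big)\Big\}.$$
On the ball $\|\xi\|<\lambda-1/\eta$, the inner maximum equals $\varphi(v)$, so $\Psi_{t+1}(\xi)=\Psi_t(\xi-g_t)$. Outside this ball, the two functions differ by at most $\|\xi\|$ in value, $1$ in gradient and $\eta$ in Hessian.

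For large $C_1$, the Gaussian tail bound gives $\mathbb E[(1+\|\xi\|)\mathbf 1\{\|\xi\|\ge\lambda-1/\eta\}]\le\varepsilon/(3T)$. Therefore
$$
\begin{gathered}
|\Phi_{t+1}(0)-\Phi_t(-g_t)|\le\tfrac1T,\qquad \|\nabla\Phi_{t+1}(0)-\nabla\Phi_t(-g_t)\|\le\tfrac1T,\\
\|\nabla^2\Phi_{t+1}(0)-\nabla^2\Phi_t(-g_t)\|\le\tfrac{\varepsilon\eta}{3T}.
\end{gathered}\tag{11}
$$

*Step 2: the Hessian is stable.* Put $\|v\|_t^2=v^\top\nabla^2\Phi_t(0)v+\frac\eta T\|v\|^2\le2\eta\|v\|^2$. A change of measure gives
$$\nabla^2\Phi_t(\theta)=\mathbb E[Z\,\nabla^2\Psi_t(\xi)],\qquad Z=\exp\Big(\frac{\langle\theta,\xi\rangle}{\sigma_0^2}-\frac{\|\theta\|^2}{2\sigma_0^2}\Big).$$
For $\|\theta\|\le3$ and large $C_1$, we have $\mathbb E(Z-1)^2\le1$ and $\Pr(|Z-1|>\varepsilon/3)\le(\varepsilon/(3T))^2$. Splitting on this event and using Cauchy–Schwarz gives
$$\big|v^\top(\nabla^2\Phi_t(\theta)-\nabla^2\Phi_t(0))v\big|\le\tfrac\varepsilon3\|v\|_t^2 .\tag{12}$$
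Together, (11) and (12) imply (4).

*Step 3: cancellation.* Let $\mathcal D_t^+=\mathcal D_{\Phi_t}(-g_t,-m_t)$ and $\mathcal D_t^-=\mathcal D_{\Phi_t}(0,-m_t)$, and define $E_t$ as in Lemma 2. Since $\|m_t\|\le3$, inequality (12) and Lemma 1 give
$$E_t\le\phi_{t+1}(g_t,g_{t-1})-\phi_t(g_{t-1},g_{t-2})+800\eta\bar\rho_{t-1}^2+5\eta/T .$$
By Lemma 4 and (11),
$$\|x_{t+1,i}-x_{t,i}\|^2\le6\eta(\mathcal D_t^++\mathcal D_{t+1}^-)+3/T^2 .$$
Identity (6) holds with $\Phi_t(0)-\Phi_t(-g_t)$ as the potential difference. Summing it, and using (11) and $\varepsilon/(18\eta)\ge1$, we obtain
$$\sum_{t\in I}\langle g_t,x_{t,i}\rangle\le\Phi_r(0)-\Phi_{s+1}(0)+O(1+\eta\bar R_I)-M_I(i).$$

*Step 4: the comparator.* Since $W_r$ is $\lambda$-Lipschitz, $\Phi_r(0)\le-W_r(u_r)+\lambda+\sigma_0\sqrt d$. Taking $u=u_s$ in (5) gives $\Phi_{s+1}(0)\ge-W_{s+1}(u_s)-1/(2\eta)$. The recursion for $W_t$ gives
$$W_{s+1}(u_s)\le W_r(u_r)+\sum_{t\in I}\langle g_t,u_t\rangle+\lambda P_I .$$
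As $\sigma_0\sqrt d+1/\eta\le\lambda$, the lemma follows. ∎

### B. Proof of Theorem 4

The pool still has $O(n^2)$ learners, so the proof of Theorem 1 is unchanged.

Combine Theorem 2 with Lemma 3, and separately with Lemma 7, using $\bar R_I\le\bar V_I$ in the second case. The movement terms cancel in both. Optimizing over the grid gives
$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le\widetilde O\Big(\min\Big\{\sqrt{\widehat P\bar V_I},\ \sqrt{\widehat P\bar R_I}+\sqrt d\,\widehat P\Big\}+\widehat P\Big).$$

Let $g_t'=\nabla f_t(u_t)$ and $\Gamma=\sum_{t\in I}\mathcal D_{f_t}(u_t,x_t)$. By smoothness,
$$\delta_t(g')\le\delta_t+L\|u_t-u_{t-1}\|,\qquad \rho_t(g')\le\rho_t+L\|u_t-u_{t-1}\|+L\|u_{t+1}-u_t\|.$$
Since $\|u_t-u_{t-1}\|\le1$, Lemmas 4 and 6 yield
$$\bar R_I\le O(R_I+L^2P_I+L\Gamma),\qquad \bar V_I\le O(V_I+L^2P_I+L\Gamma).$$
The true regret is the linearized regret minus $\Gamma$. As in Theorem 1, the terms involving $L$ then contribute $\widetilde O(L\widehat P)$. Undoing the rescaling proves the claim. ∎

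### C. Proof of Corollary 1

By Lemma 6,
$$R_I^u+J_{I,k}^u\le2(\tilde R_I+\tilde J_{I,k})+26\sum_{t\in I}\|\nabla f_t(u)-\nabla\tilde f_t(u)\|^2 .$$
Insert this into Theorem 1, take expectations, and apply Jensen's inequality. Under the mixture condition, $\tilde f_t$ is a convex combination of $\tilde f_{t-1}$ and $\tilde f_{t+1}$. Hence $\tilde R_I=0$, while $\tilde J_{I,k}\le4kG^2$. ∎

## Appendix D. Supporting Lemmas

**Lemma 4** ([28, Theorem 2.1.5]). *If $f$ is convex and $L$-smooth on $\mathbb R^d$, then $\|\nabla f(x)-\nabla f(y)\|^2\le2L\,\mathcal D_f(y,x)$.*

**Lemma 5** ([22, Proposition 2.3.2, Theorems 2.1.1 and 2.4.1]). *Let $B$ be a $\nu$-self-concordant barrier for $\mathcal X$ with $B(0)=0$. Then $B((1-1/T)u)\le\nu\ln T$ for all $u\in\mathcal X$. For $\eta,\mu>0$, the conjugate $\Phi$ of $\psi=\frac1{2\eta}\|\cdot\|^2+\mu B$ satisfies $0\prec\nabla^2\Phi\preceq\eta\,\mathrm{Id}$ on $\mathbb R^d$. If $v^\top\nabla^2\Phi(\theta)v\le\gamma^2\mu$ with $0\le\gamma<1$, then*
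$$(1-\gamma)^2\nabla^2\Phi(\theta)\preceq\nabla^2\Phi(\theta+v)\preceq(1-\gamma)^{-2}\nabla^2\Phi(\theta).$$

The last statement is the standard Hessian comparison for $\theta\mapsto\Phi(\mu\theta)/\mu$. This function is self-concordant because it is the conjugate of the self-concordant function $\psi/\mu$.

**Lemma 6.** *For vector sequences $g,g'$, let $A=\sum_{t\in I}\|g_t-g_t'\|^2$. Then*
$$R_I(g)\le2R_I(g')+18A,\qquad J_{I,k}(g)\le2J_{I,k}(g')+8A .$$
*The second inequality includes $V_I=J_{I,T}$.*

*Proof.* Let $b_t=\|g_t-g_t'\|$. The triangle inequality gives $\rho_t(g)\le\rho_t(g')+b_{t-1}+b_t+b_{t+1}$ and $\delta_t(g)\le\delta_t(g')+b_{t-1}+b_t$. Square these and sum over the relevant indices. ∎

**Lemma 7** ([9, Theorem 1], Euclidean case). *Let $D=G=1$ and $\hat x_1\in\mathcal X$. Optimistic gradient descent,*
$$x_{t,i}=\Pi_{\mathcal X}[\hat x_t-\eta g_{t-1}],\qquad \hat x_{t+1}=\Pi_{\mathcal X}[\hat x_t-\eta g_t],$$
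*satisfies on every interval $I$*
$$\sum_{t\in I}\langle g_t,x_{t,i}-u_t\rangle\le\frac{1+2P_I}{2\eta}+\eta(4+\bar V_I)-\frac{M_I(i)}{4\eta}.$$
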